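\documentclass[12pt,reqno]{amsart}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage[left=2.9cm,right=2.9cm,top=3cm,bottom=3cm]{geometry}

\newcommand{\calS}{{\mathcal S}}
\newcommand{\calP}{{\mathcal P}}
\newcommand{\calK}{{\mathcal K}}
\newcommand{\N}{\mathbb N}
\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}
\newcommand{\sC}{\mathsf C}
\newcommand{\sD}{\mathsf D}
\newcommand{\sH}{\mathsf H}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\title{Universal Families of Transition Matrices on Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper asks how many transition matrices must be placed on a connected graph so that, by changing only the order in which they are used, the empirical distribution of the Markov chain can be driven to any target. The answer is governed by the least integer $\rho$ such that every node can select a neighbour with no node selected more than $\rho$ times. The minimal number of matrices is $\log_2\rho-\frac12\log_2\log_2\rho+O(1)$ for $\rho\ge2$, on finite and on countable graphs. For finite graphs with $\rho\ge 2$ it is determined up to an additive $2$, and for stars exactly. Four matrices suffice on every finite graph with a perfect matching. Two suffice on every finite graph if the target is fixed, or if an arbitrarily small error is accepted.
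\end{abstract}

\maketitle

\section{Introduction}

A Markov chain Monte Carlo (MCMC) algorithm turns a target distribution into a rule for moving among states. The Metropolis--Hastings algorithm (see \cite{hastings,metropolis}) writes the target into a single transition matrix. Other methods use several matrices in a prescribed order. The Gibbs sampler with systematic scan cycles through finitely many, while simulated annealing runs through an infinite sequence (see \cite{geman,hajek}).

Cerqueti and De Santis \cite{CDS,CDS2} study chains which can move only along the edges of an assigned graph. They show that, when the graph is connected and the support of the target is not, the empirical distribution of a homogeneous chain cannot converge to the target, whereas that of a suitable nonhomogeneous chain does. The chain of \cite{CDS} uses infinitely many different matrices, all computed from the target. This leaves open what happens between one matrix and infinitely many.

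Chains driven by a finite set of matrices have been considered from other viewpoints. Their merging and stability are discussed in \cite{SCZ}, and the existence of convergent products in \cite{CGJH}. The possibility of pushing almost all the mass into a given set of states is the value $1$ problem for probabilistic automata, which is proved undecidable in \cite{GO}; see \cite{DMS} for the version in which the controller observes the state. In these works the matrices are given. In the road colouring problem (see \cite{AGW,trahtman}, and \cite{YY} for its use with Markov chains) the graph is given and the matrices are designed, but they are deterministic and as numerous as the edges leaving a node.

Here the graph is given, the matrices are arbitrary, and their number is minimized. We are not aware of earlier results on this minimum, apart from the impossibility result of \cite{CDS} and the elementary bound, linear in the maximum degree, which comes from deterministic routing.

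We first fix the notation. Throughout, $G=(\calS,E)$ is a connected graph without loops and with at least two nodes. It is finite unless otherwise stated. For $I\subset\calS$, the induced subgraph is $G[I]$, and $N(I)$ is the set of nodes joined by an edge to some node of $I$. A stochastic matrix $P$ on $\calS$ is \emph{admissible} if $P(x,y)>0$ implies $x=y$ or $\{x,y\}\in E$.

Let $\calP=(P_a:a\in\Sigma)$ be a finite family of admissible matrices. The elements of $\Sigma$ are called \emph{letters}, and a \emph{schedule} is a deterministic sequence of letters $(\sigma_t:t\in\N)$. A schedule and an initial distribution define a Markov chain $X=(X(t):t\in\N)$, with transition matrix $P_{\sigma_t}$ at time $t$. Given a target distribution $\mu$, the property of interest is
\begin{equation}\label{limit}
\lim_{t\to\infty}\frac1t\sum_{m=0}^{t-1}\mathbf 1_{\{X(m)=x\}}=\mu(x),\qquad x\in\calS,\qquad\text{a.s.}
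\end{equation}

\begin{definition}
The family $\calP$ \emph{realizes} $\mu$ if there is a schedule for which \eqref{limit} holds under every initial distribution. It is \emph{universal} if it realizes every distribution on $\calS$. We denote by $k(G,\mu)$ the least size of a family realizing $\mu$, and by $k(G)$ the least size of a universal family.
\end{definition}

The paper answers the following question.

\begin{itemize}
\item[\textbf{Q:}] \emph{How many admissible matrices are needed to realize one given target, and how many to realize all targets?}
\end{itemize}

There are three reasons for asking \textbf{Q}:
\begin{itemize}
\item[a)] $k(G,\mu)$ measures how much nonhomogeneity a disconnected support really forces;
\item[b)] a universal family is a sampler which is built once, before the target is known, and is afterwards programmed through the schedule alone;
\item[c)] if an unobserved particle moves on a network in response to a signal broadcast to all nodes, then $k(G)$ is the number of distinct signals needed to control where the particle spends its time.
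\end{itemize}

We show that $k(G,\mu)\le2$, and that $k(G)$ is determined, up to an absolute additive constant, by the extent to which $G$ violates Hall's matching condition.

\section{Main results}

Let $\rho(G)$ be the least positive integer $\rho$ such that
\begin{equation}\label{hall}
|I|\le\rho\,|N(I)|\qquad\text{for every finite }I\subset\calS .
\end{equation}
By Hall's theorem, it is the least $\rho$ such that every node can select a neighbour with no node selected more than $\rho$ times. We also set
$$
\varphi(m)=\binom{m}{\lfloor m/2\rfloor},\qquad
\kappa(s)=\min\{k\ge2:(k-1)\varphi(k-1)\ge s\}.
$$
For $k=2,3,\dots$ the thresholds $(k-1)\varphi(k-1)$ are $1,4,9,24,50,120,\dots$, and Stirling's formula gives
$$
\kappa(s)=\log_2s-\tfrac12\log_2\log_2s+O(1),\qquad s\ge2 .
$$
The answer to \textbf{Q} has four parts.
\begin{itemize}
\item[$(i)$] To realize all targets one needs
$$
\kappa(\rho(G))\le k(G)\le\max\{\kappa(\rho(G))+2,\,5\}
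$$
matrices. The lower bound is attained by every star, and $k(G)\le4$ if $G$ has a perfect matching (see Theorems \ref{lower} and \ref{upper}).
\item[$(ii)$] To realize a single target, two matrices are enough (see Theorem \ref{two} part a.).
\item[$(iii)$] To realize all targets up to an arbitrarily small error, two matrices are again enough (see Theorem \ref{two} part b.).
\item[$(iv)$] With matrices of the kind used in \cite{CDS}, no finite family realizes a target with disconnected support (see Theorem \ref{two} part c.).
\end{itemize}

We begin with item $(i)$.

For a word $w=a_1\cdots a_m$ we write $|w|=m$ and $P_w=P_{a_1}\cdots P_{a_m}$; the empty word gives the identity matrix. A letter $a$ \emph{fixes} the node $x$ if $P_a(x,x)=1$. The \emph{type} $T(x)\subset\Sigma$ is the set of letters which fix $x$.

The lower bound holds under a hypothesis weaker than universality. Its proof uses Sperner's theorem \cite{sperner}: a collection of subsets of an $m$-element set, none of which contains another, has at most $\varphi(m)$ members.

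\begin{theorem}\label{lower}
Let $G$ be finite or countable, and let $\calP$ consist of $k$ admissible matrices. Assume that for every $\mu$ with $\supp\mu=\calS$ there are a schedule and an initial distribution, both possibly depending on $\mu$, for which \eqref{limit} holds. Then $\rho(G)<\infty$ and $k\ge\kappa(\rho(G))$.
\end{theorem}

\begin{proof}
Fix $x\in\calS$ and $\varepsilon\in(0,1)$. Take $\mu$ of full support with $\mu(x)>1-\varepsilon$ and a chain satisfying \eqref{limit}, and let $\pi_t$ be the law of $X(t)$. By dominated convergence, the Ces\`aro means of $\pi_t(x)$ tend to $\mu(x)$. Hence, for some $t$,
$$
\max_{a\in\Sigma}P_a(x,x)\ge\mathbb P(X(t)=X(t+1)=x)\ge\pi_t(x)+\pi_{t+1}(x)-1>1-2\varepsilon .
$$
As $\varepsilon$ is arbitrary and $\Sigma$ is finite, $T(x)\ne\emptyset$.

Since $0<\mu(x)<1$, the chain must leave $x$ at some time. So the schedule contains a letter outside $T(x)$, and in particular $k\ge2$. Choose a later time $t$ with $\pi_t(x)>1-\varepsilon$, and go back to the last letter outside $T(x)$ used before time $t$. We obtain a distribution $\lambda$ and a word $w=a_1\cdots a_m$, with $m\ge1$, such that
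\begin{equation}\label{suffix}
a_1\notin T(x),\qquad a_2,\dots,a_m\in T(x),\qquad(\lambda P_w)(x)>1-\varepsilon .
\end{equation}

Now let $I$ be a nonempty finite set with $N(I)$ finite. We say that a pair $(v,a)\in N(I)\times\Sigma$ \emph{serves} $x\in I$ if $v\ne x$, $P_a(v,x)>0$, and one of the following holds:
\begin{itemize}
\item $P_a(v,x)=1$;
\item $a\in T(x)$, and no $y\in I\setminus\{x\}$ with $P_a(v,y)>0$ has $T(y)\supseteq T(x)$.
\end{itemize}
We claim that every $x\in I$ is served by some pair.

Suppose that $x$ is not. Let $\delta$ be the least positive number among the finitely many values $P_a(v,y)$ and $1-P_a(v,y)$ with $a\in\Sigma$, $v\in I\cup N(I)$, $y\in I$. Take $\lambda$ and $w$ as in \eqref{suffix} with $\varepsilon=\delta^2/2$. No entry $P_{a_1}(v,x)$ equals $1$, because $a_1\notin T(x)$ and $x$ is not served. Thus the mass $u$ at $x$ after the first letter satisfies $u\le1-\delta$.

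Put $Y=\{y\in I\setminus\{x\}:T(y)\supseteq T(x)\}$. Each later letter $a$ of $w$ fixes $x$ and every node of $Y$. If $v\ne x$ and $P_a(v,x)>0$, then $v\notin Y$ and, since $(v,a)$ does not serve $x$,
$$
P_a(v,Y)\ge\delta\ge\delta P_a(v,x).
$$
Therefore, if $x$ gains mass $g$ under $a_2\cdots a_m$, then $Y$ gains at least $\delta g$. This gives $u+g+\delta g\le1$, so that
$$
1-(\lambda P_w)(x)=1-u-g\ge\frac{\delta}{1+\delta}(1-u)\ge\frac{\delta^2}{2}.
$$
This contradicts \eqref{suffix} and proves the claim.

It remains to count. A pair $(v,a)$ with $a\in T(v)$ serves no node, so at most $(k-1)|N(I)|$ pairs serve any node. If $P_a(v,\cdot)$ is a point mass, then $(v,a)$ serves at most one node. Otherwise the types of the nodes it serves all contain $a$, and none of them is contained in another. By Sperner's theorem on $\Sigma\setminus\{a\}$, there are at most $\varphi(k-1)$ such nodes. Hence
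$$
|I|\le(k-1)\varphi(k-1)\,|N(I)| .
$$
The same inequality is trivial when $N(I)$ is infinite. Thus $\rho(G)\le(k-1)\varphi(k-1)$.
\end{proof}

All the upper bounds rest on a standard concatenation of blocks. For a nonempty word $w=a_1\cdots a_m$, define the mean occupation matrix
$$
\bar P_w=\frac1m\sum_{i=0}^{m-1}P_{a_1\cdots a_i}.
$$
Let $\calK(\calP)$ be the set of distributions $\mu$ such that, for every $\varepsilon>0$, some word $w$ satisfies
\begin{equation}\label{good}
\|\bar P_w(y,\cdot)-\mu\|_{TV}\le\varepsilon,\qquad y\in\calS .
\end{equation}
We call $x$ a \emph{focus} if, for every $\varepsilon>0$, some word $w$ satisfies $P_w(y,x)\ge1-\varepsilon$ for all $y\in\calS$.

\begin{lemma}\label{blocks}
The set $\calK(\calP)$ is convex, and $\calP$ realizes each of its elements. In particular, $\calP$ is universal if every node is a focus and has nonempty type.
\end{lemma}

\begin{proof}
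Suppose that $w$ and $w'$ satisfy \eqref{good} for $\mu$ and $\mu'$. Then $w^p(w')^{p'}$ satisfies it for the mixture of $\mu$ and $\mu'$ with weights proportional to $p|w|$ and $p'|w'|$. Such weights are dense, and convexity follows.

Let $\mu\in\calK(\calP)$, and let $w_i$ satisfy \eqref{good} with $\varepsilon=1/i$. Choose $i(r)\to\infty$ so slowly that $\ell_r:=|w_{i(r)}|\le|w_1|r^{1/4}$, and use the schedule $w_{i(1)}w_{i(2)}\cdots$. Fix $x$. Let $Z_r$ be the number of visits to $x$ during the $r$-th block, and let $\hat Z_r$ be its conditional expectation given the chain up to the start of that block. Then
$$
|\hat Z_r-\ell_r\mu(x)|\le\frac{\ell_r}{i(r)},\qquad
\sum_r\frac{\mathbb E(Z_r-\hat Z_r)^2}{r^2}\le\sum_r\frac{\ell_r^2}{r^2}<\infty .
$$
The martingale convergence theorem and Kronecker's lemma give $\sum_{r\le n}(Z_r-\hat Z_r)=o(n)$ a.s. Since $t_n:=\ell_1+\dots+\ell_n\ge n$, the limit \eqref{limit} holds along the times $t_n$. Since $\ell_{n+1}/t_n\to0$, it holds along all times.

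Finally, let $x$ be a focus and $a\in T(x)$. The words $wa^h$, with $w$ as in the definition of a focus and $h$ large, show that $\delta_x\in\calK(\calP)$. The last assertion follows by convexity.
\end{proof}

We now construct a universal family. An \emph{$s$-star forest} of $G$ is a partition of $\calS$ into sets $\calS_1,\calS_2,\dots$, called stars, where $\calS_j$ consists of a centre $c_j$ and of between $1$ and $s$ leaves, each joined to $c_j$ by an edge. Four letters will select a star, and the others will select a leaf inside it.

Let $k\ge5$ and $\Sigma=\{\sA,\sB,\sC,\sD\}\cup\Sigma_0$, where $|\Sigma_0|=k-4$. A \emph{label} is a pair $(a,T)$ with
$$
a\in\Sigma_0,\qquad a\in T\subset\Sigma\setminus\{\sD\},\qquad|T|=1+\lfloor(k-2)/2\rfloor .
$$
The use of sets of equal size as addresses is the classical device of completely separating systems (see \cite{spencer}). There are $(k-4)\varphi(k-2)$ labels. Assume that $G$ has an $s$-star forest with
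\begin{equation}\label{capacity}
s\le1+(k-4)\varphi(k-2).
\end{equation}
In each star $\calS_j$ we mark one leaf $l_j$ and give distinct labels to the other leaves. Let $\Lambda_j(a)$ be the set of leaves of $\calS_j$ whose label has first component $a$. Put
$$
\alpha_j=\exp\Big(-\frac{j}{\sqrt{1+j^2}}\Big),\qquad
\beta_j=\exp\Big(-\frac{1}{\sqrt{1+j^2}}\Big).
$$
Fix an admissible matrix $R$ with $R(x,y)>0$ whenever $x=y$ or $\{x,y\}\in E$. The letters act as follows.
\begin{itemize}
\item \emph{At the centre $c_j$.} The letters $\sA$ and $\sB$ fix it, $\sC$ makes an $R$-step, and $\sD$ moves to $l_j$. A letter $a\in\Sigma_0$ moves to a uniform element of $\Lambda_j(a)$, or fixes $c_j$ if this set is empty.
\item \emph{At the marked leaf $l_j$.} The letters $\sA$ and $\sB$ stay with probability $\alpha_j$ and $\beta_j$ respectively, and otherwise move to $c_j$. The letter $\sC$ moves to $c_j$, $\sD$ makes an $R$-step, and the letters of $\Sigma_0$ fix $l_j$.
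\item \emph{At a leaf of $\calS_j$ with label $(a,T)$.} The letters of $T$ fix it, $\sD$ makes an $R$-step, and all other letters move to $c_j$.
\end{itemize}

Under repetitions of $\sC\sD$, a particle at $l_j$ oscillates between $l_j$ and $c_j$. It can escape only if it is out of phase, that is, if it sits at $l_j$ when $\sD$ is applied. The letters $\sA$ and $\sB$ control the probability of this event. Since the points $(-\log\alpha_j,-\log\beta_j)$ lie on a circle, the proportion of $\sA$'s to $\sB$'s can make any chosen star the deepest trap. Competition between exponentially small escape probabilities is familiar from simulated annealing \cite{hajek}, and it underlies the examples of \cite{GO}.

\begin{lemma}\label{trap}
For the family constructed above, every node is a focus and has nonempty type.
\end{lemma}

\begin{proof}
Every centre is fixed by $\sA$, and every leaf by a letter of $\Sigma_0$. So all types are nonempty.

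Let $V=P_{\sD(\sC\sD)^3}$. We first check that
\begin{equation}\label{V}
V(c_i,l_i)=1,\qquad V(y,l_i)>0\ \text{ for }y\in\calS_i,\qquad V(l_i,l_{i'})>0,
\end{equation}
the last relation holding whenever an edge joins two distinct stars $\calS_i$ and $\calS_{i'}$.

The letter $\sD$ takes $c_i$ to $l_i$, and $\sC\sD$ takes $l_i$ back to itself. This gives the first relation. From any leaf of $\calS_i$, the word $\sD\sC\sD$ can lead successively to $c_i,c_i,l_i$. Thus $\sD\sC\sD$ leads from every node of $\calS_i$ to $l_i$ with positive probability, which gives the second relation.

For the third, let $\{x,y\}\in E$ with $x\in\calS_i$ and $y\in\calS_{i'}$. The first $\sD$ can take $l_i$ to $c_i$. If $x$ is a leaf, the next two letters can lead to $x$ and then to $y$. If $x=c_i$, then $\sC$ can lead to $y$, and $\sD$ can keep the chain in $\calS_{i'}$. In both cases the fourth letter can keep the chain in $\calS_{i'}$, and the final $\sD\sC\sD$ can take it to $l_{i'}$.

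Now fix $j$. For $n\ge1$, let $M_n$ be the matrix of the word $\sA^{jn}\sB^n\sD(\sC\sD)^3$. If $y$ is not a marked leaf, then $\sA^{jn}\sB^n$ takes $y$ to a deterministic node $y'$ of the same star, which does not depend on $n$. If $y$ is a marked leaf, put $y'=y$. Define a stochastic matrix by $J(y,\cdot)=V(y',\cdot)$. Then $M_n(y,\cdot)=J(y,\cdot)$ when $y$ is not a marked leaf, while
\begin{equation}\label{delay}
M_n(l_i,\cdot)=(1-r_i)\,\delta_{l_i}+r_i\,J(l_i,\cdot),\qquad
r_i=\alpha_i^{jn}\beta_i^n=\exp\Big(-n\,\frac{ij+1}{\sqrt{1+i^2}}\Big).
\end{equation}
By the Cauchy--Schwarz inequality, $(ij+1)/\sqrt{1+i^2}\le\sqrt{1+j^2}$, with equality only for $i=j$. Therefore
\begin{equation}\label{deep}
r_j\to0\quad\text{and}\quad r_j/r_i\to0\ \text{ for }i\ne j,\qquad\text{as }n\to\infty .
\end{equation}

By \eqref{V} and the connectedness of $G$, the $J$-chain can reach $l_j$ from every node. As $\calS$ is finite, it hits $l_j$ almost surely. Given $\varepsilon>0$ and a starting node $y$, there are thus an integer $m$ and a finite set $F$ such that, with probability at least $1-\varepsilon$, the $J$-chain hits $l_j$ within $m$ steps and without leaving $F$. In the present finite setting we take $F=\calS$ and the same $m$ for all $y$.

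Let $r_*$ be the minimum of $1$ and of the numbers $r_i$ with $i\ne j$ and $l_i\in F$. By \eqref{delay}, the $M_n$-chain is the $J$-chain in which each step made from $l_i$ takes an independent geometric time of mean $1/r_i$. Conditionally on the event above, its mean hitting time of $l_j$ is at most $m/r_*$. Put $h=\lceil m/(\varepsilon r_*)\rceil$. By Markov's inequality, the $M_n$-chain hits $l_j$ by time $h$ with probability at least $1-2\varepsilon$. At each later step it leaves $l_j$ with probability at most $r_j$. Hence
$$
M_n^h(y,l_j)\ge1-2\varepsilon-hr_j ,
$$
and $hr_j\to0$ by \eqref{deep}. So $l_j$ is a focus. Appending a high power of $\sA$ shows that $c_j$ is a focus.

Finally, let $x\in\calS_j$ have label $(a,T)$, where $T=\{b_1,\dots,b_q\}$, and put
\begin{equation}\label{sieve}
z=b_1a\,b_2a\cdots b_qa .
\end{equation}
The letter $a$ takes $c_j$ into $\Lambda_j(a)$. At a leaf with label $(a,T')$, the word $b_ia$ does nothing if $b_i\in T'$. Otherwise it replaces the leaf by a uniform element of $\Lambda_j(a)$. Thus $x$ never moves under $z$. Any other leaf of $\Lambda_j(a)$ has $T'\ne T$ and $|T'|=|T|$, so it is resampled at least once. It follows that $P_{az^h}(c_j,x)\ge1-(1-1/s)^h$ for every $h\ge1$, and $x$ is a focus.
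\end{proof}

Star forests are supplied by a theorem of Las Vergnas \cite{LV} and of Amahashi and Kano \cite{AK}: for an integer $s\ge2$, a finite graph has an $s$-star forest if and only if the removal of any set $W$ of nodes leaves at most $s|W|$ isolated nodes.

\begin{theorem}\label{upper}
Let $G$ be finite. The following statements hold:
\begin{itemize}
\item[a.] $\kappa(\rho(G))\le k(G)\le\max\{\kappa(\rho(G))+2,\,5\}$;
\item[b.] if $G$ has a perfect matching, then $k(G)\le4$;
\item[c.] if $G$ is the star with $s$ leaves, then $k(G)=\kappa(s)$.
\end{itemize}
\end{theorem}

\begin{proof}
For a., the lower bound is Theorem \ref{lower}. Put $s=\max\{\rho(G),2\}$. If $I$ is the set of nodes isolated by the removal of $W$, then $N(I)\subset W$, and \eqref{hall} gives $|I|\le s|W|$. Hence $G$ has an $s$-star forest.

Let $k=\kappa(s)+2=\max\{\kappa(\rho(G))+2,5\}$, so that $s\le(k-3)\varphi(k-3)$. If $k=5$, then $s\le4=1+\varphi(3)$. If $k\ge6$, then $\varphi(k-2)\ge\frac32\varphi(k-3)$ and $\frac32(k-4)\ge k-3$. In both cases \eqref{capacity} holds, and Lemmas \ref{blocks} and \ref{trap} give a universal family of size $k$.

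For b., a perfect matching is a $1$-star forest, so there are no labelled leaves. We keep only the letters $\sA,\sB,\sC,\sD$, with one change: $\sC$ now fixes the marked leaves. All types are then nonempty. In the proof of Lemma \ref{trap}, replace $\sD(\sC\sD)^3$ by $\sD\sC$. We still have $V(c_i,l_i)=1$, so \eqref{delay} holds and $J(c_i,l_i)=1$.

From $l_i$, the word $\sD\sC$ can end in any star joined to $\calS_i$ by an edge. Indeed, an edge at $l_i$ can be crossed by $\sD$, after which $\sC$ can stay put. An edge at $c_i$ can be crossed by $\sC$, after $\sD$ has moved to $c_i$. So the $J$-chain can again reach every $l_j$ from every node, and the same proof shows that $l_j$ and $c_j$ are foci.

For c., we have $\rho(G)=s$, so only the upper bound needs a proof. Let $k=\kappa(s)$ and $\Sigma=\{0,\dots,k-1\}$. Give all the leaves distinct labels $(a,T)$, where now
$$
a\ne0,\qquad a\in T\subset\Sigma,\qquad|T|=1+\lfloor(k-1)/2\rfloor<k .
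$$
There are $(k-1)\varphi(k-1)\ge s$ such labels. A leaf with label $(a,T)$ is fixed by the letters of $T$ and is sent to the centre by the others. A letter $a$ sends the centre to a uniform leaf among those whose label has first component $a$, and fixes the centre if there is none. In particular, $0$ fixes the centre.

Let $x$ have label $(a,T)$, and choose $d\notin T$. After the letter $d$, the chain is not at a leaf of type $T$. After $daa$, it lies in the set $\Lambda$ formed by $x$ and by the leaves whose type contains $a$ and differs from $T$. Each word $ba$ maps $\Lambda$ into itself. Under the word $z$ of \eqref{sieve}, the leaf $x$ does not move, while any other leaf of $\Lambda$ is sent at least once to the centre, and from there to $x$ with probability at least $1/s$. So the words $daaz^h$ show that $x$ is a focus. Appending $d$ shows that the centre is a focus, and Lemma \ref{blocks} applies.
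\end{proof}

The next example compares Theorem \ref{upper} with deterministic routing.

\begin{example}
The star with $s$ leaves needs exactly $\kappa(s)$ matrices; for instance, seven are needed when $s=120$. If every edge is subdivided once, the resulting tree has a $2$-star forest. By \eqref{capacity}, five matrices are then enough for every $s$. On both trees, a universal family of deterministic matrices has at least $s+1$ members, since one must fix the central node and one must lead from it into each branch.
\end{example}

Some gap between the two bounds in Theorem \ref{upper} a.\ is unavoidable, because $k(G)$ is not a function of $\rho(G)$.

\begin{example}
A single edge has $\rho=1$ and $k(G)=2$. The path with nodes $1,2,3,4$, which is the graph of \cite[Example 1]{CDS}, also has $\rho=1$, but $k(G)=3$.

Indeed, the three letters ``left'', ``right'' and ``stay'' are universal by Lemma \ref{blocks}. Suppose that two letters $a,b$ are universal. By the proof of Theorem \ref{lower}, applied with $I=\calS$, every type is a singleton and every node is served. Moreover, every edge can be crossed in both directions. Say that $T(2)=\{b\}$, so that $P_a(2,1)>0$ and $P_a(2,3)>0$. Since $(2,a)$ must serve node $1$, we get $T(1)=\{a\}$ and $T(3)=\{b\}$. In the same way, $T(4)=\{a\}$.

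Let $\delta$ be the least positive entry of the two matrices. After the letter $b$, the set $\{2,3\}$ has mass at least $\delta$. Repetitions of $a$ absorb at least a fraction $\delta^2$ of this mass at node $4$, and they never decrease the mass at node $1$. Hence $(\lambda P_{ba^m})(1)\le1-\delta^3$ for all $\lambda$ and $m$, against \eqref{suffix}.
\end{example}

We turn to items $(ii)$, $(iii)$ and $(iv)$.

\begin{theorem}\label{two}
Let $G$ be finite. The following statements hold:
\begin{itemize}
\item[a.] $k(G,\mu)=1$ if $G[\supp\mu]$ is connected, and $k(G,\mu)=2$ otherwise;
\item[b.] for every $\varepsilon>0$ there is a pair of admissible matrices such that every distribution on $\calS$ is within total variation distance $\varepsilon$ of one realized by the pair;
\item[c.] suppose that every matrix of a finite family $\calP$ has a positive diagonal and satisfies $P_a(x,y)>0\Leftrightarrow P_a(y,x)>0$. If \eqref{limit} holds for some schedule and some initial distribution, then $G[\supp\mu]$ is connected.
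\end{itemize}
\end{theorem}

\begin{proof}
For a., let $U_1,\dots,U_m$ be the components of $G[\supp\mu]$. On $U_i$, let $P_0$ be a lazy Metropolis chain of $G[U_i]$ with invariant distribution $\mu(\cdot\,|\,U_i)$. Outside $\supp\mu$, let $P_0$ move deterministically one step closer to $\supp\mu$. Denote by $W_i$ the set of nodes which $P_0$ eventually leads into $U_i$. Choose $\nu$ of full support with $\nu(W_i)=\mu(U_i)$ for all $i$, and let $P_1$ be a lazy Metropolis chain of $G$ with invariant distribution $\nu$.

Then $P_1^n(y,\cdot)\to\nu$ for every $y$, and $\nu P_0^n\to\mu$. So the words $1^n0^{n^2}$ show that $\mu\in\calK(P_0,P_1)$, and Lemma \ref{blocks} applies. If $m=1$, the matrix $P_0$ alone realizes $\mu$. If $m\ge2$, no single matrix does, as shown in \cite[Theorem 2]{CDS}: the limit of the empirical distribution of a homogeneous chain has a recurrent class as its support, and such a class is connected in $G$.

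For b., take a spanning tree of $G$ rooted at $v_0$, and list its nodes as $v_0,\dots,v_{n-1}$ with parents before children. Given $M>1$ and $\eta\in(0,1)$, define for $\theta\in[0,1]$ a generator $Q_\theta$ on the tree. For $i\ge1$, the rate from the parent of $v_i$ to $v_i$ and the reverse rate are, respectively,
$$
M^{2^i}\theta\qquad\text{and}\qquad\theta+\eta^{2(n-i)+1}.
$$
Thus $Q_\theta=(1-\theta)Q_0+\theta Q_1$. For $\theta>0$ this generator is irreducible and reversible. The stationary weight of a node, relative to that of $v_0$, is the product of the ratios of these two rates along its path from the root.

Let $\theta_j=\eta^{2(n-j)}$ for $0\le j<n$. At $\theta=\theta_j$, as $\eta\to0$, the $i$-th ratio tends to $M^{2^i}$ if $i\le j$ and to $0$ if $i>j$. So the weight of $v_i$ tends to $0$ for $i>j$. For $i\le j$ it tends to $M^{e_i}$, where $e_0=0$ and $2^i\le e_i<2^{i+1}$ for $i\ge1$. The exponents $e_i$ are strictly increasing. We can therefore fix $M$ large, and then $\eta$ small and rational, so that for each $j$ the stationary distribution $\nu_j$ of $Q_{\theta_j}$ is within $\varepsilon/2$ of $\delta_{v_j}$.

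Write $\theta_j=p_j/q$ with positive integers $p_j$ and $q$. For small $\tau>0$, the matrices $P_a=\mathrm{Id}+\tau Q_a$, $a=0,1$, are admissible. The word $w_j=1^{p_j}0^{q-p_j}$ satisfies
$$
P_{w_j}=\mathrm{Id}+\tau q\,Q_{\theta_j}+O(\tau^2),\qquad\bar P_{w_j}=\mathrm{Id}+O(\tau).
$$
Hence $P_{w_j}$ is irreducible and aperiodic for small $\tau$. Its stationary distribution $\nu_{j,\tau}$ tends to $\nu_j$ as $\tau\to0$, since every limit point is annihilated by $Q_{\theta_j}$. High powers of $w_j$ show that $\nu_{j,\tau}\bar P_{w_j}\in\calK(P_0,P_1)$. For small $\tau$ this distribution is within $\varepsilon$ of $\delta_{v_j}$, for every $j$. Lemma \ref{blocks} gives the conclusion.

For c., let $\delta$ be the least positive entry in the family. We use a known property of such matrices (see \cite{lorenz} for a bound of this kind): every positive entry of every product $P_w$ is at least $\delta^{|\calS|-1}$. To verify it, build a column of $P_w$ from a coordinate vector by applying the matrices one at a time. Let $f\ge0$ be the current vector and $W$ its support. The support of $P_af$ contains $W$. If it equals $W$, the symmetry assumption gives $P_a(x,W)=1$ for $x\in W$, so the least positive entry does not decrease. Otherwise the least positive entry is multiplied by at least $\delta$, and this second case occurs at most $|\calS|-1$ times.

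Condition the chain on a starting node of positive probability; then \eqref{limit} still holds. Let $U$ be the set of nodes visited with positive probability, so that $G[U]$ is connected. The diagonals being positive, each $x\in U$ has $\mathbb P(X(t)=x)>0$ for all large $t$. This probability is then at least $\delta^{|\calS|-1}$. Taking expectations in \eqref{limit} gives $\supp\mu=U$.
\end{proof}

The matrices of \cite{CDS} have positive diagonals and are reversible with respect to positive distributions. By part c., their construction could not have used finitely many matrices of this kind.

\subsection{A remark on the choice of the graph}
When the graph can be chosen, Theorem \ref{upper} identifies the only feature that forces a universal family to be large: a large set of nodes with few neighbours. The number of nodes, the diameter and the maximum degree are not obstacles in themselves. For instance, if all degrees lie between $d$ and $4d$, then counting edges gives $d|I|\le4d|N(I)|$, and so $k(G)\le5$. In general, $\rho(G)$ can be computed in polynomial time by bipartite matching.

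The strong products $G=G_1\boxtimes\dots\boxtimes G_r$ considered in \cite{CDS} also behave well. Assume that each factor is connected and has at least two nodes. For every $h$, the nodes of $G$ are partitioned into copies of $G_h$. Applying \eqref{hall} in each copy gives $\rho(G)\le\rho(G_h)$, and hence
$$
k(G_1\boxtimes\dots\boxtimes G_r)\le\max\Big\{\min_hk(G_h)+2,\;5\Big\}.
$$
This bound does not grow with $r$, and it covers targets which are not product distributions. The coordinates of the resulting chain are in general dependent.

\section*{Countable graphs}

Let now $\calS$ be countably infinite, with infinite degrees allowed. We define $\rho(G)$ by \eqref{hall}, and we put $\rho(G)=\infty$ if no integer satisfies it. We also put $k(G)=\infty$ if there is no finite universal family. We will use M.~Hall's theorem \cite{MHall}: a collection of finite sets has a system of distinct representatives if, for every $m$, any $m$ of the sets have at least $m$ elements in their union.

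\begin{theorem}\label{countable}
A countable connected graph $G$ has a finite universal family if and only if $\rho(G)<\infty$. In that case
$$
\kappa(\rho(G))\le k(G)\le\kappa(\rho(G))+4 .
$$
\end{theorem}

\begin{proof}
By Theorem \ref{lower}, it is enough to prove the upper bound when $\rho=\rho(G)<\infty$.

We first find a star forest. Apply M.~Hall's theorem to the sets $N(\{x\})\times\{1,\dots,\rho\}$, where $x$ runs over the nodes of finite degree. It lets each such node select a neighbour, with no node selected more than $\rho$ times. The nodes of infinite degree can select, one after another, pairwise distinct neighbours. The selected edges form a spanning subgraph with all degrees between $1$ and $s:=\rho+2$. Go through these edges in some order, and delete an edge if both its endpoints have current degree at least $2$. Every node keeps an edge, and every remaining edge has an endpoint of degree $1$. The result is an $s$-star forest.

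Extend this forest to a spanning tree rooted at $o=c_1$, and replace $G$ by this tree. We regard $o$ as its own parent. Carry out the construction preceding Lemma \ref{trap} with $k=\kappa(s)+2\ge5$ letters; condition \eqref{capacity} holds as in the proof of Theorem \ref{upper}. Consecutive thresholds in the definition of $\kappa$ differ by at least $3$, so $k\le\kappa(\rho)+3$. Choose $R$ so that it moves from each node to its parent with probability at least $1-\eta$, where $\eta=10^{-3}$.

We claim that the $J$-chain of Lemma \ref{trap} still hits each $l_j$ almost surely. Let the \emph{level} of a star be its distance from $\calS_1$ in the tree obtained by contracting the stars, and set
$$
\psi(y)=2\,\mathrm{level}(\calS_i)+\mathbf 1_{\{y\ne l_i\}},\qquad y\in\calS_i .
$$
One step of $J$ involves at most seven $R$-steps, so it increases $\psi$ by at most $15$. With probability at least $1-7\eta$ all these $R$-steps go to the parent, and on this event the level never increases.

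Consider this event, with $y\in\calS_i$ and $i\ne1$. If $y'=c_i$, then $y\ne l_i$ and the step ends at $l_i$. If $y'$ is a leaf, then the first letters $\sD,\sC,\sD$ are applied at a leaf, at the centre and at a leaf, for as long as the chain remains in $\calS_i$. They are therefore $R$-steps. Three steps towards the root cannot all stay in $\calS_i$, so the level decreases. In both cases $\psi$ decreases by at least $1$.

Thus, outside the finite set $\calS_1$, the mean increment of $\psi$ is at most $-(1-7\eta)+105\eta<0$. By optional stopping, the $J$-chain reaches $\calS_1$ almost surely from every node, and so it visits $\calS_1$ infinitely often. Since $l_j$ is accessible from each node of $\calS_1$, the claim follows.

The rest of the proof of Lemma \ref{trap} now applies to the single starting node $y=o$. For every $x$ and every $\varepsilon>0$, it gives a word $f$ with $P_f(o,x)\ge1-\varepsilon$. Add one more letter $\sH$, which moves every node to its parent. Choose $a\in\{\sA\}\cup\Sigma_0$ fixing $x$, and consider the word
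\begin{equation}\label{excursion}
f\,a^h\,\sH^{|f|+3}.
\end{equation}
The letter $a$ never takes the chain out of its current star. Hence \eqref{excursion} takes a node at distance $d$ from $o$ to a node at distance at most $\max\{d-1,0\}$ from $o$. For large $h$, its mean occupation measure from $o$ is within $2\varepsilon$ of $\delta_x$.

Given $\mu$, approximate it by finitely supported distributions and concatenate powers of the words \eqref{excursion}. This yields words $w_i$ with $\|\bar P_{w_i}(o,\cdot)-\mu\|_{TV}\le1/i$. Arrange them in a schedule as in Lemma \ref{blocks}. Whatever the initial node, all but finitely many blocks start at $o$, and the proof of that lemma gives \eqref{limit}. We have used $k+1\le\kappa(\rho)+4$ letters.
\end{proof}

\section{Conclusions}

A disconnected support rules out homogeneous chains, but on a finite graph one additional matrix removes the obstruction. A single pair of matrices can even approximate all targets to any prescribed accuracy.

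Realizing all targets exactly depends on the structure of the graph. The number of matrices is $\kappa(\rho(G))$ up to an absolute additive constant, on finite and countable graphs alike. Stars need the fewest matrices among the graphs with a given value of $\rho$.

Two points remain open. We have not determined which of the few values allowed by Theorem \ref{upper} is taken by a general finite graph, nor whether its upper bound is ever attained. Moreover, the words used in Lemma \ref{trap} are long, and we have not studied how the speed of convergence in \eqref{limit} improves when more matrices are available.

\end{document}
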